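\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\Sq{{\mathbb S}^q}\def\BB{\mathbb B}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\C{\mathcal C}\def\N{\mathcal N}\def\HL{\mathcal H}
\def\eps{\epsilon}

\title{Approximation by zonal function networks with prescribed centers:\\ a square root saving in the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider zonal function networks $x\mapsto\sum_{k=1}^M a_k|x\cdot y_k|^\alpha$ on the sphere $\Sq$ whose centers $y_k$ are fixed in advance. On the variation (Barron) class, such networks cannot converge in mean square faster than $M^{-c/q}$, and neither can any other linear space of dimension $M$. We show that the exponent $1/q$ is caused by errors on sets of small measure. We construct $M$ centers that give the rate $M^{-c/\sqrt{q\log q}}$ in measure, for every function in the class and every data distribution. The same type of rate holds in mean square when the output is clipped, and in the uniform norm for the median of a bounded number of networks. The exponent returns to order $1/q$ if the centers are random, if the coefficients depend linearly on the target, or if the unclipped error is measured in $L^1$.
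\end{abstract}

\section{Introduction}

A shallow neural network is a linear combination of ridge functions $\phi(w_k\cdot u+b_k)$. One may adapt the inner parameters $w_k,b_k$ to the target function, or one may fix them once and choose only the coefficients. The second approach includes random feature models and many constructive schemes of approximation theory.

The basic comparison between the two is due to Barron \cite{barron}. On a natural class of functions of $q$ variables, $M$ adapted neurons give the mean square error $O(M^{-1/2})$, whereas no space spanned by $M$ fixed functions does better than $cq^{-1}M^{-1/q}$. This theorem and its refinements are usually read as saying that a fixed hidden layer needs $\eps^{-cq}$ neurons for accuracy $\eps$.

For the homogeneous activation functions $\phi(t)=|t|^\alpha$, the natural domain is the sphere $\Sq\subset\RR^{q+1}$, and the networks become zonal function (ZF) networks $\sum_k a_k\phi(x\cdot y_k)$. The case $\alpha=1$ corresponds to the ReLU function. Mhaskar \cite{mhaskar} constructed ZF networks whose centers do not depend on the target and whose coefficients depend on it linearly. For targets $\int\phi(x\cdot y)F(y)\,dy$ with $F\in L^p$, he proved the rate $M^{-(\alpha+1)/q}$ in $L^p$, and he conjectured that it is optimal in the sense of widths. Behind this conjecture is a broader question. On the largest of these classes, $p=1$, must one pay with an exponent of order $1/q$ for choosing the centers in advance?

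We show that the answer is no, provided that the output may be clipped to the range of the target. For accuracy $\eps$, it is enough to use
$$(q/\eps)^{c\sqrt{q\log q}}$$
prescribed centers, where $c$ depends only on $\alpha$. The result has the following features.
\begin{enumerate}
\item One set of centers serves all targets in the class and all data distributions.
\item For fixed $q$, the exponent of $1/\eps$ falls from order $q$ to order $\sqrt{q\log q}$. For $\eps=q^{-O(1)}$, the number of centers is subexponential in $q$.
\item Replacing the clipping by a median gives approximation in the uniform norm.
\item The centers are arithmetically structured and the coefficients depend nonlinearly on the target. We prove that random centers and linear coefficient rules both lose the improvement.
\item The method also applies to Barron's original class, and to the functions that separate two hidden layers from one.
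\end{enumerate}

Section~\ref{relsect} describes earlier work, and Section~\ref{prelsect} fixes the notation. The construction and the theorems are stated in Section~\ref{mainsect}. Section~\ref{prepsect} contains the harmonic analysis on which the construction rests. The upper bounds are proved in Section~\ref{uppersect} and the lower bounds in Section~\ref{lowersect}. One Gaussian computation is deferred to the Appendix.

\section{Relation to other work}\label{relsect}
\begin{enumerate}
\item With adapted centers, the variation class is approximated at least at the rate $M^{-1/2}$; see \cite{barron,bach} and, for sharp rates, Siegel and Xu \cite{siegelxu}. Liu, Mao and Xu \cite{lmx} obtain the sharp rate with fixed centers when the density $F$ is square integrable. That class is much smaller than ours and does not contain the individual neurons.

\item For the whole variation class of ReLU$^k$ networks, the Kolmogorov width in $L^2$ has order $M^{-(2k+1)/(2q)}$ \cite{siegelxu}. Lower bounds exponential in $q$ for the squared loss are given in \cite{ys,kms}. Kamath, Montasser and Srebro \cite{kms} also consider the $0/1$ loss, and note that extending their technique to it would settle a long-standing problem in circuit complexity. To our knowledge, every previous rate for a fixed hidden layer on the whole class has an exponent of order $1/q$.

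\item The source of the square root is the fact that the parity of $k$ bits agrees at most points with a polynomial of degree $O(\sqrt k)$; cf.\ \cite{abfr}. Alman and Williams \cite{aw} used this to show that Walsh--Hadamard matrices are not rigid, and Dvir and Liu \cite{dl} proved non-rigidity for Fourier matrices. Lemma~\ref{prodlemma} is a version of the parity phenomenon on the torus.

\item Malykhin \cite{mal1,mal2} brought these ideas into the theory of widths. He showed that the first $N$ harmonics can be approximated in measure, with error $o(1)$, from spaces of very low dimension, and in $L^p$, $p<1$, from spaces spanned by $o(N)$ harmonics. For $1\le p<2$, Sinai \cite{sinai} proved that dimension $o(N)$ suffices. Malykhin \cite{mal3} improved this to $N^{1-a}$ for some $a>0$, and showed that $cN^{p/2}$ is necessary. Our application requires three things at once: a space spanned by harmonics, a polynomially small exceptional set, and a dimension that is a small power of $N$. Proposition~\ref{specprop} provides them.

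\item The sampling step in Proposition~\ref{fundprop} is Maurey's argument \cite{pisier}. Lemma~\ref{ranklemma} is close in spirit to \cite[Theorem~1.1]{mal3}, with the equatorial kernels of \cite{mhaskar} in place of a bounded orthonormal system. The use of Cauchy variables in Section~\ref{lowersect} comes from the Nikishin--Maurey factorization theory \cite[III.H]{woj}.
\end{enumerate}

\section{Preliminaries}\label{prelsect}

\subsection{Notation}
Let $q\ge2$, and let $\mu^*$ be the rotation invariant probability measure on $\Sq$. We fix $\alpha>0$, not an even integer, and put
$$\phi(t)=|t|^\alpha,\qquad \beta=\min(1,\alpha),\qquad \kappa=\sqrt{q\log q}.$$
We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set. The norm of $L^p(\nu)$ is $\|\cdot\|_{\nu;p}$, and $\nu$ is omitted when $\nu=\mu^*$. Approximation in measure is quantified by
$$\|f\|_0=\inf\{\eps>0:\ \mu^*\{|f|>\eps\}\le\eps\}.$$
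The clipping of $t\in\RR$ is $[t]=\max(-1,\min(1,t))$. The \emph{coefficient sum} of a network or an exponential sum is the sum of the moduli of its coefficients. For a trigonometric polynomial $P$ it is denoted by $\|P\|_{\mathbb A}$.

\medskip\noindent\textbf{Constant convention.} The letters $c,c_1,\dots$ stand for positive constants that may change from one occurrence to the next. In Sections~\ref{mainsect}--\ref{uppersect} they depend only on $\alpha$, and any dependence on $q$ is written explicitly. In Sections~\ref{kernsect} and~\ref{lowersect} they may depend on $q$ as well.

\subsection{The function class and the networks}
The \emph{variation class} is
\begin{equation}\label{classdef}
\BB=\Big\{x\mapsto\int_{\Sq}\phi(x\cdot y)\,d\tau(y):\ \tau\text{ a signed measure},\ |\tau|(\Sq)\le1\Big\}.
\end{equation}
Its elements satisfy $|f|\le1$. For finite $\C\subset\Sq$, let $\N(\C)$ be the span of the functions $x\mapsto\phi(x\cdot y)$, $y\in\C$. For finite $\HL\subset\RR^q\times\RR$, a \emph{network over $\HL$} is a function
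$$u\mapsto\sum_{(w,b)\in\HL}a_{w,b}\,\phi(w\cdot u+b),\qquad u\in\RR^q.$$
Complex coefficients are allowed in intermediate steps. For a real target, taking real parts does not increase the error. A \emph{random network} has random coefficients, while its hidden layer is fixed.

\subsection{Kernels localized at an equator}\label{kernsect}
The facts below are used only for the lower bounds. Let $Z_\ell(x\cdot y)$ be the reproducing kernel in $L^2(\mu^*)$ of the spherical harmonics of degree $\ell$. By \cite[Proposition~A.1]{mhaskar}, we have $\phi=\sum_\ell\hat\phi(2\ell)Z_{2\ell}$, where
\begin{equation}\label{eig}
c_1\ell^{-\alpha-(q+1)/2}\le|\hat\phi(2\ell)|\le c_2\ell^{-\alpha-(q+1)/2},\qquad\ell\ge1.
\end{equation}
Fix a smooth $\chi:\RR\to[0,1]$ that is supported on $[1/4,1]$ and equals $1$ on $[1/2,3/4]$. For integers $L\ge4$, put
$$\Phi_L=\sum_\ell\chi(\ell/L)Z_{2\ell},\qquad \tilde\Phi_L=\sum_\ell\chi(\ell/L)\hat\phi(2\ell)Z_{2\ell}.$$
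The localization estimates of \cite[Theorem~5.2]{mhaskar} give
\begin{equation}\label{loc}
\int_{\Sq}|\Phi_L(x\cdot y)|\,d\mu^*(y)\le c,\qquad|\tilde\Phi_L(t)|\le cL^{-\alpha}(1+L|t|)^{-2}.
\end{equation}
If $y_1,\dots,y_N$ is a maximal $1/L$-separated subset of $\Sq$, then $c_1L^q\le N\le c_2L^q$. Moreover, every spherical polynomial $P$ of degree at most $2L$ satisfies
\begin{equation}\label{mz}
\frac1N\sum_{j=1}^N|P(y_j)|^p\le c\|P\|_p^p,\qquad p=1,2;
\end{equation}
see \cite[Propositions~3.1 and 3.2(a)]{mhaskar}.

\section{Main results}\label{mainsect}

We first outline the construction. Its parameters are specified in Sections~\ref{prepsect} and~\ref{uppersect}.

\medskip\noindent\textbf{Algorithm 1: Construction of the network.}
\begin{enumerate}
\item[a)] \textbf{Centers.} Let $\Lambda\subset\ZZ^q$ be the set \eqref{lambdadef} of vectors that have a sparse expansion in base $q$. Fix a short list of poles $v\in\Sq$, and identify each $v^\perp$ with $\RR^q$. The centers are the directions of the vectors $\xi/S+bv$, where $\xi\in\Lambda$, $S$ is a scale, and $b$ runs through a fixed finite set.
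\item[b)] \textbf{Input:} a measure $\tau$ representing $f$ as in \eqref{classdef}.
\item[c)] Pick a pole at random. In the gnomonic coordinates at this pole, approximate $f$ by a superposition of plane waves. Sample polynomially many of them and round their frequencies.
\item[d)] Factor each sampled wave along the digits of its frequency. Replace the product by the trigonometric polynomial \eqref{pdef}, whose spectrum lies in $\Lambda$.
\item[e)] \textbf{Output:} the network obtained by replacing each remaining wave by neurons in the same direction.
\end{enumerate}

Our main theorem says that the output is accurate at each point with high probability.

\begin{theorem}\label{maintheo}
Let $q\ge2$ and $0<\eps\le1/2$. There is a set $\C\subset\Sq$ with
$$|\C|\le(q/\eps)^{c\sqrt{q\log q}}$$
that has the following property. For every $f\in\BB$ there is a random network $G\in\N(\C)$, with coefficient sum at most $(q/\eps)^{c\sqrt{q\log q}}$, such that
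\begin{equation}\label{mainest}
\PP\big(|f(x)-G(x)|>\eps\big)\le\eps\qquad\text{for every }x\in\Sq.
\end{equation}
Consequently, for every $f\in\BB$ and every Borel probability measure $\nu$ on $\Sq$, some $G\in\N(\C)$ satisfies $\nu\{|f-G|>\eps\}\le\eps$.
\end{theorem}

In terms of the usual norms, this gives the following.

\begin{cor}\label{maincor}
For every $M\ge1$ there is a set $\C\subset\Sq$ with $|\C|\le M$ such that the following hold for every $f\in\BB$.

\noindent{\rm(a)} For every Borel probability measure $\nu$ on $\Sq$, there is $G\in\N(\C)$ with
$$\|f-[G]\|_{\nu;p}\le3\big(qM^{-c/\sqrt{q\log q}}\big)^{1/p},\qquad1\le p<\infty.$$
{\rm(b)} There are $G_1,\dots,G_r\in\N(\C)$, where $r\le c_1q\sqrt{q\log q}$ is odd and independent of $M$, such that
$$\max_{x\in\Sq}\big|f(x)-\operatorname{median}(G_1(x),\dots,G_r(x))\big|\le2qM^{-c/\sqrt{q\log q}}.$$
\end{cor}

The next theorem gives three situations in which the exponent cannot exceed order $1/q$.

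\begin{theorem}\label{lowertheo}
Let $q\ge3$ and $M\ge2$, and let $V$ be a space of real Borel functions on $\Sq$ with $\dim V\le M$.

\noindent{\rm(a) (No clipping.)} We have
$$\sup_{f\in\BB}\inf_{g\in V}\|f-g\|_1\ge c(q)M^{-2(\alpha+1)/(q+1)}.$$
{\rm(b) (Linear coefficient rules.)} Every linear map $U:\operatorname{span}\BB\to V$ satisfies
$$\sup_{f\in\BB}\|f-Uf\|_0\ge c(q)M^{-2(\alpha+1)/(q+1)}/\log M.$$
{\rm(c) (Random centers.)} Let $y_0,\dots,y_M$ be independent with law $\mu^*$, and let $f(x)=\phi(x\cdot y_0)$. With probability at least $1-c_1(q)/M$,
$$\inf_{G\in\N(\{y_1,\dots,y_M\})}\|f-G\|_0\ge c(q)M^{-60(\alpha+1)/(q-2)}.$$
\end{theorem}

We also have two Euclidean counterparts of Theorem~\ref{maintheo}.

\begin{theorem}\label{eucltheo}
Let $R\ge q\ge2$ be integers. For each of the two classes below there is a set $\HL\subset\RR^q\times\RR$, of the stated size, such that every $f$ in the class admits a random network $H$ over $\HL$ with
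$$\PP\big(|f(u)-H(u)|>1/R\big)\le1/R\qquad\text{for every }u\in[-1,1]^q.$$
{\rm(a)} The real functions $f(u)=\int(e^{i\omega\cdot u}-1)\,d\sigma(\omega)$ with $\int|\omega|\,d|\sigma|(\omega)\le1$. Here $|\HL|\le R^{c\sqrt{q\log q}}$.

\noindent{\rm(b)} The functions $f(u)=g\big(\sum_{j=1}^q\psi_j(u_j)\big)$, where $g:\RR\to[-1,1]$ and $\psi_j:[-1,1]\to[-1,1]$ have Lipschitz constants at most $R$. Here $|\HL|\le\exp(c\sqrt q\log^2R)$.
\end{theorem}

\begin{rem}
Up to normalization, the class in Theorem~\ref{eucltheo}(a) is the one for which Barron proved his lower bound. After a dilation, part (b) covers the Lipschitz radial functions used by Eldan and Shamir \cite{es}, with $R$ polynomial in $q$. Without clipping, those functions require $e^{cq}$ neurons in mean square for a suitable measure, even if the hidden layer is adapted to the target.
\end{rem}

\begin{rem}
For classification, no clipping is needed. If $|f|>\eps$ on the support of $\nu$, then the linear classifier $\operatorname{sign}G$ of Theorem~\ref{maintheo} differs from $\operatorname{sign}f$ on a set of $\nu$-measure at most $\eps$.
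\end{rem}

\begin{rem}
The proof of Theorem~\ref{lowertheo}(a) uses only targets with polynomial densities. Hence, for $p=1$, the exponent $(\alpha+1)/q$ of \cite{mhaskar} is optimal in the sense of widths up to a factor of at most $2$. We do not determine the exact width.
\end{rem}

\begin{rem}
The constants have not been optimized, and the gain in the exponent appears for large $q$. We do not know whether the order $\sqrt{q\log q}$ is optimal. The theorems concern approximation power, and do not provide an efficient way to find the coefficients from samples.
\end{rem}

\section{Technical preparation}\label{prepsect}

We begin by approximating a product of $k$ unimodular numbers with products of far fewer of them.

\begin{lemma}\label{prodlemma}
Let $k\ge1$, $0<p\le1/2$, $0<\delta\le1/2$ and $K=\lceil p^{-2}\rceil$. There are an integer $D$ with
$$pk\le D\le c\big(pk+p^{-1}\log(1/\delta)\big)$$
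and a trigonometric polynomial $Q$ of $k$ variables with the following properties.
\begin{enumerate}
\item[\rm(i)] Every frequency of $Q$ lies in $\{-K,\dots,K\}^k$ and has at most $D$ nonzero entries.
\item[\rm(ii)] $\|Q\|_{\mathbb A}\le K^{cD}$.
\item[\rm(iii)] If $\theta_1,\dots,\theta_k$ are independent and uniform modulo $2\pi$, then
$\PP\big(|e^{i(\theta_1+\dots+\theta_k)}-Q(\theta)|>\delta\big)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s(t)=\sin(\pi t)/(\pi t)$. For complex $t$, put
$$u_t(\vartheta)=\sum_{|l|\le K}s(t-l)e^{il\vartheta}.$$
This is a partial sum of the Fourier series of $e^{it\vartheta}$ on $(-\pi,\pi)$. It is entire in $t$, with $u_0=1$ and $u_1(\vartheta)=e^{i\vartheta}$.

Let $|t|\le3$, and let $\vartheta$ be uniform on $(-\pi,\pi)$. Since $K\ge4$, we have $|s(t-l)|\le c/|l|$ for $|l|>K$. Parseval's identity therefore gives
$$\EE|u_t(\vartheta)-e^{it\vartheta}|\le cK^{-1/2}\le cp.$$
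We apply the inequality $(a+b)^p\le a^p+pa^{p-1}b$ with $a=|e^{it\vartheta}|=e^{-\vartheta\operatorname{Im}t}\ge e^{-3\pi}$ and $b=|u_t(\vartheta)-e^{it\vartheta}|$. This yields, for an absolute constant $c_0\ge1$,
\begin{equation}\label{moment}
\EE|u_t(\vartheta)|^p\le\frac{\sinh(3\pi p)}{3\pi p}+cp^2\le e^{c_0p^2},\qquad|t|\le3.
\end{equation}

Now define
$$F(t,\theta)=\prod_{j=1}^ku_t(\theta_j)=\sum_{m=0}^\infty F_m(\theta)t^m,\qquad
D=\big\lceil2c_0pk+2p^{-1}\log(5/\delta^2)\big\rceil,\qquad Q=\sum_{m=0}^DF_m.$$
Since $u_0=1$, each $F_m$ is a sum of terms involving at most $m$ of the variables. This proves (i).

The derivative $s'$ is bounded on the strip $|\operatorname{Im}t|\le1$, so $\|u_t\|_{\mathbb A}\le1+cK|t|$ for $|t|\le1$. On the circle $|t|=p/K$ we thus have $\|F(t,\cdot)\|_{\mathbb A}\le e^{cpk}\le e^{cD}$. Cauchy's formula gives $\|F_m\|_{\mathbb A}\le e^{cD}(K/p)^m$. Since $1/p\le K$, this proves (ii).

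For (iii), let $I(\theta)$ be the mean of $|F(t,\theta)|^p$ over the circle $|t|=3$. By independence and \eqref{moment}, $\EE I\le e^{c_0p^2k}$. The function $|F(\cdot,\theta)|^p$ is subharmonic, so it is majorized by its Poisson integral. Hence $|F(t,\theta)|^p\le5I(\theta)$ for $|t|=2$, and $|F_m(\theta)|\le2^{-m}(5I(\theta))^{1/p}$. Summing over $m>D$, we obtain
$$|F(1,\theta)-Q(\theta)|^p\le5\cdot2^{-pD}I(\theta).$$
Since $F(1,\theta)=e^{i(\theta_1+\dots+\theta_k)}$, Markov's inequality bounds the probability in (iii) by $5\delta^{-p}2^{-pD}e^{c_0p^2k}\le\delta^{2-p}\le\delta$.
\end{proof}

We apply the lemma with one factor for each digit of each coordinate of a frequency. The number of factors then grows like $\log(1/\delta)$, which is what leads to a power rate in fixed dimension.

\begin{prop}\label{specprop}
Let $L\ge q$ be an integer. There is a set $\Lambda\subset\ZZ^q\cap[-L^c,L^c]^q$ with $|\Lambda|\le L^{c\kappa}$ that has the following property. For every $\omega\in\ZZ^q\cap[-L,L]^q$ there is a random trigonometric polynomial $P_\omega$, with spectrum in $\Lambda$ and $\|P_\omega\|_{\mathbb A}\le L^{c\kappa}$, such that
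\begin{equation}\label{specest}
\PP\big(|e^{i\omega\cdot z}-P_\omega(z)|>1/L\big)\le1/L\qquad\text{for every }z\in\RR^q.
\end{equation}
\end{prop}

\begin{proof}
Let $m$ be the least integer with $q^m>L$, so that $m\le2\log L/\log q$. We use Lemma~\ref{prodlemma} with
$$k=qm,\qquad p=\tfrac12\sqrt{(\log q)/q},\qquad\delta=1/L.$$
Then $K\le q^4$ and $D\le c\sqrt{q/\log q}\,\log L$. Therefore
\begin{equation}\label{budget}
q^D\le L^{c\kappa}.
\end{equation}
Let $\mathbf b_1,\dots,\mathbf b_k$ be the vectors $q^he_i$ with $0\le h<m$ and $1\le i\le q$, where the $e_i$ are the coordinate vectors. Put
\begin{equation}\label{lambdadef}
\Lambda=\Big\{\sum_{j=1}^kn_j\mathbf b_j:\ n_j\in\ZZ,\ |n_j|\le Kq,\ \text{at most $D$ of the $n_j$ are nonzero}\Big\}.
\end{equation}
The entries of these vectors have modulus at most $Kq^{m+1}\le L^c$. With $\rho=p/(2Kq)$, and using $pk\le D$, we get
$$|\Lambda|\le\sum_{d\le D}\binom kd(2Kq)^d\le\rho^{-D}(1+2Kq\rho)^k\le\rho^{-D}e^{pk}\le q^{cD}\le L^{c\kappa}.$$

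Expanding the coordinates of $\omega$ in base $q$, we write $\omega=\sum_jd_j\mathbf b_j$ with integers $|d_j|<q$. Let $\zeta_1,\dots,\zeta_k$ be independent and uniform modulo $2\pi$, and define
\begin{equation}\label{pdef}
P_\omega(z)=e^{-i(\zeta_1+\dots+\zeta_k)}\,Q\big(d_1\mathbf b_1\cdot z+\zeta_1,\ \dots,\ d_k\mathbf b_k\cdot z+\zeta_k\big).
\end{equation}
By (i), the spectrum of $P_\omega$ lies in $\Lambda$. By (ii) and \eqref{budget}, $\|P_\omega\|_{\mathbb A}\le L^{c\kappa}$. For fixed $z$, the variables $\theta_j=d_j\mathbf b_j\cdot z+\zeta_j$ are independent and uniform modulo $2\pi$, and
$$|e^{i\omega\cdot z}-P_\omega(z)|=|e^{i(\theta_1+\dots+\theta_k)}-Q(\theta)|.$$
Thus (iii) gives \eqref{specest}.
\end{proof}

The next lemma converts exponential sums into networks at polynomial cost, by a standard convolution argument.

\begin{lemma}\label{netlemma}
Let $A\ge2$, and let $\Omega\subset\RR^q$ consist of at most $A$ vectors of norm at most $A$. There is a set $\HL\subset\RR^q\times\RR$ of at most $A^c$ vectors of norm at most $A^c$ with the following property. Every sum $\sum_{\omega\in\Omega}d_\omega e^{i\omega\cdot u}$ with $\sum|d_\omega|\le A$ is within $1/A$, on the ball $|u|\le A$, of a network over $\HL$. The coefficients of this network are linear in $(d_\omega)$, and its coefficient sum is at most $A^c$.
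\end{lemma}

\begin{proof}
Fix an integer $r\ge\alpha+2$, and put $\psi_0(t)=\sum_{l=0}^r(-1)^l\binom rl\phi(t+l)$. This function is H\"older continuous of order $\beta$ on $\RR$, and $|\psi_0(t)|\le c(1+|t|)^{-2}$. It is not smooth at $0$, so it is not identically zero. Hence its Fourier transform is nonzero at some $\lambda>0$.

Let $\psi(t)$ be the multiple of $\psi_0(t/\lambda)$ for which $\int\psi(b)e^{-ib}\,db=1$. By homogeneity, $\psi$ is a fixed finite combination of translates of $\phi$, and
$$e^{it}=\int_\RR\psi(t-b)e^{ib}\,db.$$
Let $|t|\le A^2$ and $B=c_1A^2$, with $c_1$ large. Restricting the integral to $|b|\le B$ changes it by at most $A^{-2}/2$. Replacing the restricted integral by a Riemann sum with $n$ equal steps changes it by at most $cB(B/n)^\beta$. This is at most $A^{-2}/2$ for some $n\le A^c$.

Thus $e^{it}$ is within $A^{-2}$, on $[-A^2,A^2]$, of a fixed combination of at most $A^c$ translates of $\phi$, with shifts and coefficient sum at most $A^c$. It remains to substitute $t=\omega\cdot u$, multiply by $d_\omega$, and sum over $\omega\in\Omega$.
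\end{proof}

Finally, we choose the poles.

\begin{lemma}\label{polelemma}
Let $0<\eps\le1/2$ and $\eta=\eps/(16\sqrt q)$. There are $v_1,\dots,v_J\in\Sq$, with $J\le(q/\eps)^c$, such that for every $x\in\Sq$ at most $\eps J/2$ indices $j$ satisfy $|x\cdot v_j|<\eta$.
\end{lemma}

\begin{proof}
Choose the $v_j$ independently with law $\mu^*$. The density of $x\cdot v_j$ is at most $\sqrt q$, so $\PP(|x\cdot v_j|<2\eta)\le\eps/4$. By Hoeffding's inequality, the probability that more than $\eps J/2$ indices satisfy $|x\cdot v_j|<2\eta$ is at most $e^{-J\eps^2/8}$.

The sphere has an $\eta$-net with at most $(3/\eta)^{q+1}$ points. If $J>8(q+1)\eps^{-2}\log(3/\eta)$, then some choice of the $v_j$ avoids the above event at every point of the net. The claim follows on moving from $x$ to a nearest point of the net.
\end{proof}

\section{Proofs of the upper bounds}\label{uppersect}

We first treat functions on $\RR^q$ with bounded spectrum. Theorem~\ref{maintheo} and Theorem~\ref{eucltheo}(a) both reduce to this case.

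\begin{prop}\label{fundprop}
Let $R\ge q$ be an integer. There is a set $\HL\subset\RR^q\times\RR$ of at most $R^{c\kappa}$ vectors of norm at most $R^{c\kappa}$ with the following property. Let $F(u)=\int e^{i\omega\cdot u}\,d\sigma(\omega)$, where $\sigma$ is a complex measure on $\{|\omega|\le R\}$ of total variation at most $R$. Then there is a random network $H$ over $\HL$, with coefficient sum at most $R^{c\kappa}$, such that
$$\PP\big(|F(u)-H(u)|>1/R\big)\le1/R\qquad\text{whenever }|u|\le R.$$
\end{prop}

\begin{proof}
We may assume $\sigma\ne0$. Put $N=32R^5$, $S=4R^4$ and $L=2RN$. We make four replacements, none of which depends on $u$, and estimate them at a fixed $u$ with $|u|\le R$.

First, draw $\omega_1,\dots,\omega_N$ independently from $|\sigma|/\|\sigma\|$, and put
$$F_1(u)=\sum_{n=1}^N\gamma_ne^{i\omega_n\cdot u},\qquad\gamma_n=\frac{\|\sigma\|}N\,\frac{d\sigma}{d|\sigma|}(\omega_n).$$
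Then $\sum|\gamma_n|\le R$ and $\EE|F(u)-F_1(u)|^2\le R^2/N$. By Chebyshev's inequality, $|F(u)-F_1(u)|\le1/(4R)$ outside an event of probability at most $1/(2R)$.

Second, round the coordinates of $S\omega_n$ toward zero to obtain $\omega_n'\in\ZZ^q\cap[-L,L]^q$. The sum $F_2(u)=\sum\gamma_ne^{i\omega_n'\cdot u/S}$ satisfies
$$|F_1(u)-F_2(u)|\le R\sqrt q\,|u|/S\le1/(4R).$$

Third, put $F_3(u)=\sum\gamma_nP_{\omega_n'}(u/S)$, using Proposition~\ref{specprop} with phases independent of the $\omega_n$. We condition on the $\omega_n$ and take a union bound. This shows that $|F_2(u)-F_3(u)|\le R/L\le1/(4R)$ outside an event of probability at most $N/L=1/(2R)$.

Fourth, the frequencies of $F_3$ lie in the fixed set $\Omega=S^{-1}\Lambda$, and its coefficient sum is at most $R^{c\kappa}$. Lemma~\ref{netlemma}, with a suitable $A=R^{c\kappa}\ge4R$, provides $\HL$ and a network $H$ with $|F_3(u)-H(u)|\le1/(4R)$. Adding the four errors and the two probabilities completes the proof.
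\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheo}]
Let $\eta$ and $v_1,\dots,v_J$ be as in Lemma~\ref{polelemma}. Extend $\phi$ periodically from $[-1/\eta,1/\eta]$. Since $\phi$ is even, the extension is H\"older continuous of order $\beta$, with constant at most $c\eta^{-\alpha}$. By Jackson's theorem, there is a polynomial $T(t)=\sum_{|l|\le n}t_le^{i\pi\eta lt}$ with $n\le(q/\eps)^c$ such that
\begin{equation}\label{jackson}
|\phi(t)-T(t)|\le\eps/2,\qquad|t|\le1/\eta.
\end{equation}
In particular, $|t_l|\le\eta^{-\alpha}+1$. Choose an integer $R\le(q/\eps)^c$ that exceeds $q$, $1/\eta$, $2/\eps$ and $(2n+1)(\eta^{-\alpha}+1)$. Let $\HL$ be the set given by Proposition~\ref{fundprop}.

For each pole $v_j$, fix orthonormal coordinates $x=(x',x_{q+1})$ with $x_{q+1}=x\cdot v_j$. Let $\C_j$ consist of the points having the coordinates $(w,b)/|(w,b)|$, where $(w,b)\in\HL\setminus\{0\}$. Then $\C=\bigcup_j\C_j$ has the required size and does not depend on $f$.

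Let $f$ be represented by $\tau$ as in \eqref{classdef}. Choose $j$ uniformly at random, and work in the corresponding coordinates. The function
$$F(u)=\int_{\Sq}T(u\cdot y'+y_{q+1})\,d\tau(y)$$
satisfies the hypothesis of Proposition~\ref{fundprop}. Let $H(u)=\sum a_{w,b}\phi(w\cdot u+b)$ be the resulting random network, and define
$$G(x)=\sum_{(w,b)\in\HL}(\operatorname{Re}a_{w,b})\,\phi(w\cdot x'+bx_{q+1}).$$
By homogeneity, $G\in\N(\C_j)$, with coefficient sum at most $R^{c\kappa}$.

Fix $x\in\Sq$. With probability at least $1-\eps/2$, we have $|x_{q+1}|\ge\eta$. In that case $u=x'/x_{q+1}$ satisfies $|u|\le R$, and
$$f(x)=|x_{q+1}|^\alpha\int_{\Sq}\phi(u\cdot y'+y_{q+1})\,d\tau(y),\qquad G(x)=|x_{q+1}|^\alpha\operatorname{Re}H(u).$$
Moreover, $|u\cdot y'+y_{q+1}|=|x\cdot y|/|x_{q+1}|\le1/\eta$. Hence \eqref{jackson} gives
$$|f(x)-G(x)|\le\eps/2+|F(u)-H(u)|.$$
Given $j$, the last term exceeds $\eps/2$ with probability at most $\eps/2$. This proves \eqref{mainest}. The final assertion follows by integrating \eqref{mainest} against $\nu$ and using Fubini's theorem.
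\end{proof}

\begin{proof}[Proof of Corollary~\ref{maincor}]
Let $c_*$ be the constant of Theorem~\ref{maintheo}, and put $\eps=qM^{-1/(3c_*\kappa)}$. If $\eps>1/2$, the zero network suffices. Otherwise, apply the theorem with $\eps'=\eps/(4q)$. Since $q/\eps'\le(q/\eps)^3$, both $|\C|$ and the coefficient sums are at most $M$.

Since $|f|\le1$, we have $|f-[G]|\le\min(2,|f-G|)$. So the last assertion of the theorem gives $\|f-[G]\|_{\nu;p}\le\eps+2\eps^{1/p}\le3\eps^{1/p}$. This is (a).

For (b), note that $f$ and all realizations of $G$ are H\"older continuous of order $\beta$ with constant $cM$. The same is then true of any median of realizations. Hence there is a net $X\subset\Sq$ with $|X|\le(q/\eps)^{c_2q\kappa}$ such that an error at most $\eps'$ on $X$ implies an error at most $2\eps'$ everywhere.

Let $G_1,\dots,G_r$ be independent copies of $G$, with $r$ odd. If the error of their median at $x$ exceeds $\eps'$, then so do the errors of more than $r/2$ of the copies. This has probability at most $2^r(\eps')^{r/2}=(\eps/q)^{r/2}$. When $r>2c_2q\kappa$, a union bound over $X$ shows that some realization has uniform error at most $2\eps'\le\eps$.
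\end{proof}

\begin{proof}[Proof of Theorem~\ref{eucltheo}]
(a) Discarding the frequencies $|\omega|>8R$ changes $f$ by at most $1/(4R)$. Let $\rho=1/(4qR)$. For $0<|\omega|<\rho$, replace $e^{i\omega\cdot u}-1$ by
$$\frac{|\omega|}\rho\big(e^{i\rho\,\omega\cdot u/|\omega|}-1\big).$$
On the cube, both expressions are within $|\omega|\rho q/2$ of $i\omega\cdot u$. So this replacement also changes $f$ by at most $1/(4R)$. The resulting function is the Fourier transform of a measure on $\{|\omega|\le8R\}$ of total variation at most $2/\rho=8qR$. Proposition~\ref{fundprop}, with $8qR$ in place of $R$, finishes the proof.

(b) Extend each $\psi_j$ to a $2\pi$-periodic function with the same bound and Lipschitz constant at most $R$. Jackson's theorem gives real trigonometric polynomials $T_j$ of degree at most $R^c$ with $|\psi_j-T_j|\le1/(4qR^2)$. Then $|T_j|\le2$, and replacing the $\psi_j$ by the $T_j$ changes $f$ by at most $1/(4R)$. By the same theorem, $g$ is within $1/(4R)$ on $[-2q,2q]$ of a sum $\sum_{n=1}^N\gamma_ne^{i\lambda_nt}$, where the $\lambda_n$ are real and $N$, $|\lambda_n|$ and $\sum|\gamma_n|$ are at most $R^c$.

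We use Lemma~\ref{prodlemma} with $k=q$, $p=1/(2\sqrt q)$ and $\delta=R^{-c_1}$. Then $K=4q$ and $D\le c\sqrt q\log R$. As in \eqref{pdef}, replace $\exp(i\lambda_n\sum_jT_j(u_j))$ by
$$e^{-i(\zeta_1+\dots+\zeta_q)}\,Q\big(\lambda_nT_1(u_1)+\zeta_1,\ \dots,\ \lambda_nT_q(u_q)+\zeta_q\big).$$
If $c_1$ is large, the total change at a fixed $u$ is at most $1/(4R)$, outside an event of probability at most $1/R$.

The result is a linear combination, with coefficient sum at most $R^{cD}$, of products of at most $D$ factors $e^{i\lambda T_j(u_j)}$ with real $|\lambda|\le R^c$. Replace each factor by its Taylor polynomial in $\lambda T_j$ of degree $m=\lceil R^{c_2}\rceil$. For large $c_2$, each factor changes by at most $2^{-m}$. The whole sum then changes by at most $R^{cD}D2^D2^{-m}\le1/(8R)$.

Each new factor is a univariate trigonometric polynomial of degree at most $R^c$ that is bounded by $2$, so its coefficient sum is at most $R^c$. We have therefore obtained a trigonometric polynomial with coefficient sum at most $R^{cD}$. Its spectrum lies in the set of vectors in $\ZZ^q\cap[-R^c,R^c]^q$ with at most $D$ nonzero entries. This set does not depend on $f$ and has at most $R^{cD}$ elements. Lemma~\ref{netlemma} with $A=R^{cD}\ge8R$ completes the proof.
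\end{proof}

\section{Proof of Theorem~\ref{lowertheo}}\label{lowersect}

In this section the constants may depend on $q$. For parts (a) and (b), take $L$ and $y_1,\dots,y_N$ as in Section~\ref{kernsect}, and put
$$f_j(x)=L^\alpha\tilde\Phi_L(x\cdot y_j)=L^\alpha\int_{\Sq}\phi(x\cdot z)\Phi_L(z\cdot y_j)\,d\mu^*(z).$$
From \eqref{loc}, and from \eqref{mz} with $p=1$, we obtain
\begin{equation}\label{test1}
f_j\in cL^\alpha\BB,\qquad|f_j(x)|\le c,\qquad\frac1N\sum_j|f_j(x)|\le\frac cL.
\end{equation}
The spherical harmonics of degree $2\ell$ form a space of dimension comparable to $\ell^{q-1}$. Hence \eqref{eig}, Parseval's identity, and \eqref{mz} with $p=2$ give
\begin{equation}\label{test2}
\|f_j\|_2^2\ge\frac cL,\qquad\frac1N\sum_j\Big|\int Ff_j\,d\mu^*\Big|^2\le cL^{-q-1}\|F\|_2^2\quad(F\in L^2).
\end{equation}

\begin{lemma}\label{ranklemma}
There is $\delta=\delta(q,\alpha)\in(0,1)$ with the following property. Let $g_1,\dots,g_N\in V$, and suppose that
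\begin{equation}\label{hyp}
\frac1N\sum_j|f_j(x)-g_j(x)|\le\frac\delta L\quad\text{on a set $X$ with }\mu^*(X)\ge1-\delta.
\end{equation}
Then $M\ge cL^{(q+1)/2}$.
\end{lemma}

\begin{proof}
The vectors $(g_j(x))_{j=1}^N$, $x\in X$, span a subspace $W\subset\RR^N$ of dimension $n\le M$. By Lewis' theorem \cite{lewis}, $W$ has a basis $w_1,\dots,w_n$ such that, with $w(j)=(w_1(j),\dots,w_n(j))$,
$$\frac1N\sum_{j:\,w(j)\ne0}\frac{w(j)w(j)^T}{|w(j)|}=I_n.$$
Taking traces gives $N^{-1}\sum_j|w(j)|=n$. So the set $J=\{j:|w(j)|\le2M\}$ has at least $N/2$ elements, and $N^{-1}\sum_{j\in J}|w(j)|^2\le2M^2$.

For $x\in X$, write $g_j(x)=a(x)\cdot w(j)$ with $a(x)\in\RR^n$. Then
$$|a(x)|^2=\frac1N\sum_{j:\,w(j)\ne0}\frac{g_j(x)^2}{|w(j)|}\le|a(x)|\,\frac1N\sum_j|g_j(x)|.$$
By \eqref{test1} and \eqref{hyp}, this implies $|a(x)|\le c/L$.

Put $I=N^{-1}\sum_{j\in J}\int_Xf_jg_j\,d\mu^*$. We use the Cauchy--Schwarz inequality, and then apply \eqref{test2} to the coordinates of $a\mathbf 1_X$. This gives
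$$I\le\sqrt2\,M\Big(\frac1N\sum_j\Big|\int_Xaf_j\,d\mu^*\Big|^2\Big)^{1/2}\le cML^{-(q+1)/2}L^{-1}.$$
In the other direction, \eqref{test1}--\eqref{hyp} give
$$I\ge\frac1N\sum_{j\in J}\|f_j\|_2^2-\int_{\Sq\setminus X}\frac1N\sum_jf_j^2\,d\mu^*-\int_X\frac1N\sum_j|f_j||f_j-g_j|\,d\mu^*\ge\frac{c_1-c_2\delta}L.$$
For small $\delta$, the two estimates prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowertheo}(a),(b)]
Let $L=\lceil c_3M^{2/(q+1)}\rceil$, with $c_3$ so large that the conclusion of Lemma~\ref{ranklemma} fails. Then \eqref{hyp} is false for all $g_1,\dots,g_N\in V$.

(a) Let $\eps$ exceed the supremum in question. By \eqref{test1}, there are $g_j\in V$ with $\|f_j-g_j\|_1\le cL^\alpha\eps$. If $cL^\alpha\eps\le\delta^2/L$, then Markov's inequality would give \eqref{hyp}. Hence $\eps\ge cL^{-\alpha-1}$, as required.

(b) Let $\eps$ exceed the supremum in question, and put $E_j=f_j-Uf_j$. Let $\xi_1,\dots,\xi_N$ be independent standard Cauchy variables. We have $\PP(\max_j|\xi_j|>8N)\le1/8$ and $\EE\min(|\xi_j|,8N)\le c\log N$. By Markov's inequality and \eqref{test1}, there is therefore a constant $c_4$ such that
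$$f_\xi=(c_4L^\alpha N\log N)^{-1}\sum_j\xi_jf_j$$
belongs to $\BB$ with probability at least $3/4$.

For fixed $x$, the sum $\sum_j\xi_jE_j(x)$ has the law of $\xi_1\sum_j|E_j(x)|$, and $\PP(|\xi_1|\ge1)=1/2$. Define
$$Y=\Big\{x:\ \frac1N\sum_j|E_j(x)|>c_4\eps L^\alpha\log N\Big\}.$$
Let $x\in Y$. By the linearity of $U$, with probability at least $1/4$ we have both $f_\xi\in\BB$ and $|f_\xi(x)-Uf_\xi(x)|>\eps$. Fubini's theorem now gives $\mu^*(Y)\le4\eps$. Since \eqref{hyp} fails for $g_j=Uf_j$, either $4\eps>\delta$ or $c_4\eps L^\alpha\log N>\delta/L$. In both cases $\eps\ge cL^{-\alpha-1}/\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowertheo}(c)]
We may assume that $M$ is large. Put $h=M^{-5/(q-2)}$. A point with law $\mu^*$ lies within $h$ of a given three-dimensional subspace with probability at most $ch^{q-2}=cM^{-5}$. So, with probability at least $1-c/M$, each of $y_0,\dots,y_M$ is at distance at least $h$ from the span of any three of the others. Fix such a configuration, and let
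$$E(x)=\sum_{j=0}^Ma_j\phi(x\cdot y_j),\qquad x\in\RR^{q+1},$$
where $a_0=1$ and the other coefficients are arbitrary real numbers. We must bound $\|E\|_0$ from below.

Let $n=\lceil h^{-3}\rceil$ and $r=\lceil q+6\alpha+6\rceil$, and let $\Psi$ be the function \eqref{psidef}. Take independent standard Gaussian vectors $X,Z\in\RR^{q+1}$, and put
$$X_l=X\cos\frac{\pi l}{2n}+Z\sin\frac{\pi l}{2n},\qquad\Psi_j=\Psi(X\cdot y_j,Z\cdot y_j).$$
Each $X_l$ is standard Gaussian, and
$$\Sigma:=\sum_{l=0}^r(-1)^{r-l}\binom rlE(X_l)=\sum_{j=0}^Ma_j\Psi_j.$$
By Proposition~\ref{gaussprop}, $\EE\Psi_j^6\le c$ and $\EE\Psi_j^2\ge\varsigma^2$, where $\varsigma=c_5h^{3\alpha+3}\le1$.

Let $j\notin\{j_1,j_2,j_3\}$, where $j_1,j_2,j_3$ need not be distinct. Condition on the projections of $X$ and $Z$ onto the span of $y_{j_1},y_{j_2},y_{j_3}$. Let $\rho$ be the length of the projection of $y_j$ onto this span, so that $1-\rho^2\ge h^2$. The conditional expectation of $\Psi_j$ is the function $\mathcal T_\rho\Psi$ of the Appendix, evaluated at a standard Gaussian vector. Its $L^2$ norm is at most $c(nh^2)^{-r}\le ch^r$. By H\"older's inequality,
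\begin{equation}\label{decor}
|\EE\Psi_j\Psi_{j_1}|\le ch^r,\qquad|\EE\Psi_j\Psi_{j_1}\Psi_{j_2}\Psi_{j_3}|\le ch^r.
\end{equation}

Note that $h^r\le cM^{-5}\varsigma^2$ and $(\sum|a_j|)^2\le(M+1)|a|^2$. In the expansion of $\EE\Sigma^4$, either some index occurs exactly once and \eqref{decor} applies, or the indices are paired. Thus, for large $M$,
$$\EE\Sigma^2\ge\tfrac12\varsigma^2|a|^2,\qquad\EE\Sigma^4\le c(1+M^2h^r)|a|^4\le c|a|^4.$$
Since $|a|\ge1$, the Paley--Zygmund inequality gives $\PP(|\Sigma|\ge\varsigma/2)\ge c\varsigma^4$. The $X_l$ all have the law of $X$, so
$$\PP\big(|E(X)|\ge2^{-r-1}\varsigma\big)\ge c_6\varsigma^4.$$

By Markov's inequality for $|X|^{4\alpha}$, there is $c_7$ with $\PP(|X|^\alpha>c_7/\varsigma)\le c_6\varsigma^4/2$. Since $E(X)=|X|^\alpha E(X/|X|)$, we conclude that $\mu^*\{|E|\ge c\varsigma^2\}\ge c_6\varsigma^4/2$. Therefore $\|E\|_0\ge c\varsigma^4\ge cM^{-60(\alpha+1)/(q-2)}$.
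\end{proof}

\appendix
\section{Appendix: A Gaussian computation}

In this appendix, norms refer to the standard Gaussian measure on $\RR^2$. For integers $n,r\ge1$, let
\begin{equation}\label{psidef}
\Psi(s,t)=\sum_{l=0}^r(-1)^{r-l}\binom rl\phi\Big(s\cos\frac{\pi l}{2n}+t\sin\frac{\pi l}{2n}\Big).
\end{equation}
For $0\le\rho<1$, the Mehler operator is $\mathcal T_\rho F(w)=\EE F(\rho w+\sqrt{1-\rho^2}\,W)$, where $W$ is standard Gaussian in $\RR^2$. It commutes with rotations, and it multiplies Hermite polynomials of degree $d$ by $\rho^d$.

\begin{prop}\label{gaussprop}
With constants depending only on $\alpha$ and $r$,
$$\|\Psi\|_6\le c,\qquad\|\Psi\|_2\ge cn^{-\alpha-1},\qquad\|\mathcal T_\rho\Psi\|_2\le c\big(n(1-\rho^2)\big)^{-r}.$$
\end{prop}

\begin{proof}
The first bound follows from the triangle inequality. For the others, we use the classical expansion
$$|\cos\vartheta|^\alpha=\sum_{m\in\ZZ}\gamma_me^{2im\vartheta},\qquad\gamma_m=\frac{\Gamma(\alpha+1)}{2^\alpha\,\Gamma(\alpha/2+m+1)\,\Gamma(\alpha/2-m+1)}.$$
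Since $\alpha/2$ is not an integer, the reflection formula gives $|\gamma_m|\ge cm^{-\alpha-1}$ for $m\ge1$. In polar coordinates $(\varrho,\vartheta)$,
$$\Psi=\sum_{m\in\ZZ}\gamma_m\,(e^{-i\pi m/n}-1)^r\,\varrho^\alpha e^{2im\vartheta}.$$
The terms are mutually orthogonal, and the term $m=n$ gives the second bound.

The function $\varrho^\alpha e^{2im\vartheta}$ is orthogonal to all polynomials of degree less than $2|m|$. Hence $\mathcal T_\rho$ multiplies its norm by at most $\rho^{2|m|}\le e^{-|m|(1-\rho^2)}$. The images of the terms remain orthogonal, because $\mathcal T_\rho$ commutes with rotations. Consequently,
$$\|\mathcal T_\rho\Psi\|_2\le c\sup_{m\ge0}\,(\pi m/n)^re^{-m(1-\rho^2)}\le c\big(n(1-\rho^2)\big)^{-r}.$$
This is the third bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{aw} J. Alman and R. Williams, Probabilistic rank and matrix rigidity, \emph{Proc. STOC} 2017, 641--652.
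\bibitem{abfr} J. Aspnes, R. Beigel, M. Furst and S. Rudich, The expressive power of voting polynomials, \emph{Combinatorica} 14 (1994), 135--148.
\bibitem{bach} F. Bach, Breaking the curse of dimensionality with convex neural networks, \emph{J. Mach. Learn. Res.} 18 (2017), no.~19.
\bibitem{barron} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.
\bibitem{dl} Z. Dvir and A. Liu, Fourier and circulant matrices are not rigid, arXiv:1902.07334.
\bibitem{es} R. Eldan and O. Shamir, The power of depth for feedforward neural networks, \emph{Proc. COLT} 2016, 907--940.
\bibitem{kms} P. Kamath, O. Montasser and N. Srebro, Approximate is good enough: probabilistic variants of dimensional and margin complexity, \emph{Proc. COLT} 2020; arXiv:2003.04180.
\bibitem{lewis} D. R. Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia Math.} 63 (1978), 207--212.
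\bibitem{lmx} X. Liu, T. Mao and J. Xu, Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks, preprint, 2025.
\bibitem{mal1} Yu. Malykhin, Matrix and tensor rigidity and $L_p$-approximation, arXiv:2010.14801.
\bibitem{mal2} Yu. Malykhin, Widths and rigidity, arXiv:2205.03453.
\bibitem{mal3} Yu. Malykhin, Low-dimensional approximation of uniformly bounded orthonormal systems, arXiv:2609.37790.
\bibitem{mhaskar} H. N. Mhaskar, Function approximation with zonal function networks with activation functions analogous to the rectified linear unit functions, \emph{J. Complexity} 51 (2019), 1--19; arXiv:1709.08174.
\bibitem{pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, \'Ecole Polytechnique, Exp.~V.
\bibitem{siegelxu} J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, arXiv:2101.12365.
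\bibitem{sinai} A. Sinai, Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$, arXiv:2608.12170.
\bibitem{woj} P. Wojtaszczyk, \emph{Banach Spaces for Analysts}, Cambridge University Press, 1991.
\bibitem{ys} G. Yehudai and O. Shamir, On the power and limitations of random features for understanding neural networks, arXiv:1904.00687.
\end{thebibliography}
\end{document}
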